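# Covert Queueing Channels with Batched Acknowledgments: A log log N Law for Work-Conserving Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how small a work-conserving scheduler can make the capacity of the covert queueing channel (CQC) between two users when service is acknowledged only once per frame of $N$ time slots. The scheduler may be randomized and may have unbounded memory. It is judged by the worse of the two directions, and a rate counts as achievable if decoding succeeds with nonvanishing probability. As $N$ grows, round robin has capacity $\log N+O(1)$ bits per frame, and the best deterministic scheduler has capacity $(\frac12+o(1))\log N$. We prove that the minimum over all work-conserving schedulers is $\log\frac{\ln N}{\pi}+o(1)$, and that a Pólya urn attains it. We also find the asymptotic trade-off between the two directions and the effects of idling and of fairness. For any fixed number of users and a single receiver, the minimum is $\log\log N+O(1)$.

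**Index Terms**—Covert Queueing Channel, Work-Conserving Scheduler, Randomized Scheduling, Capacity Limit.

## I. Introduction

Users who share a processor or a link affect one another's service, even when the system forbids them to exchange data. A sender can exploit this by varying her load while a receiver watches the progress of his own jobs. The result is a covert queueing channel (CQC).

The capacity of a CQC depends on the scheduler. Ghassami, Yekkehkhany and Kiyavash [1] showed that round robin allows 0.6942 bits per time slot, a constant that also appears in Millen's work [2]. First-come-first-served allows 0.8114 bits per slot [3]. Time division closes the channel, but it leaves the server idle while jobs wait. These results evaluate one policy at a time, and [3] singles out nondeterministic policies for future work. A designer needs to know which efficient policy is the most secure, and how much it must still leak.

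Bounds over classes of schedulers have been obtained for side channels, where the victim does not cooperate. Gong and Kiyavash [4] treat deterministic work-conserving policies with Bernoulli traffic, and Kadloor and Kiyavash [5] study the trade-off between privacy and delay. Mestel [6] classifies the growth of leakage in a given deterministic finite-state system. A standard defense is to coarsen timing information, by degrading clocks [7] or by batching packets [8], [9].

We combine this defense with the choice of the scheduler. We keep the slotted server of [1], but each user learns only how many of its packets were served in each frame of $N$ slots. The case $N=1$ is the noiseless model of [1]. We then minimize the capacity, in the worse of the two directions, over all work-conserving schedulers. Because these need not be ergodic, a rate counts as achievable whenever decoding succeeds with nonvanishing probability. For two users and $N\to\infty$, the answer is as follows.

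| Scheduler | Capacity in bits per frame |
|---|---|
| Round robin | $\log N+O(1)$ |
| Best deterministic | $(\frac12+o(1))\log N$ |
| Best randomized | $\log\frac{\ln N}{\pi}+o(1)$ |

Our contributions are these.

- We construct an *urn scheduler* and prove that it is optimal up to $o(1)$ bits per frame. The result covers every fixed positive weighting of the two directions, as well as schedulers that may idle in $o(N)$ slots per frame (Section III).
- We determine the leading term for deterministic work-conserving schedulers. Randomization reduces the capacity exponentially (Section IV).
- We show that the optimum can be approached while giving each user nearly its round robin share. The $\log\log N$ law also persists for any fixed number of users with a single receiver (Section V).

Several ingredients come from elsewhere. The coefficients of the symmetric urn are those of the square-root factorization of the triangular all-ones matrix, used for private counting in [10]. Our decoders use the kernel from the proof of Hilbert's inequality [11, Ch. IX]. Section IV uses Khas'minskii's moment argument [12]. Information lower bounds of order $\log\log N$ are known for learning thresholds [13] and for comparing two integers [14].

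## II. System Model

Alice and Bob have separate first-in-first-out queues, initially empty. Each may send one packet at the start of each slot. The server completes at most one packet per slot, possibly one that has just arrived.

Slots are grouped into frames of length $N$. At the end of a frame, each user receives an acknowledgment stating how many of its packets were served in that frame. Users observe nothing else. Each user therefore knows its own backlog at frame boundaries, but arrivals within a frame cannot depend on service within that frame.

A *scheduler* chooses whom to serve as a function of the entire history and of private randomness. It is fixed before the users choose their code. It has *idling allowance* $w$ if, in each frame, it idles in at most $w$ slots in which a packet is present. It is *work-conserving* if $w=0$. It is *regenerative* if it restarts, independently of the past, whenever a frame ends with both queues empty.

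Round robin is the policy of [1]. A round serves Bob and then Alice if both are waiting, and otherwise serves whoever is waiting. A user who is waiting in two consecutive slots is served in at least one of them.

A user with backlog $u_0\le a\le N$ *fills to level $a$* by sending one packet in each of the first $a-u_0$ slots of a frame. At least $\min(a,t)$ of its packets have then become available by slot $t$. Hence, if the users fill to levels $a$ and $b$ with $a+b\ge N$, a packet is present in every slot of the frame.

Throughout, $\log$ has base 2 and $\ln$ has base $e$.

## III. Coding Theorem

**Definition 1.** An $(n,M)$-code from Alice to Bob specifies both users' arrivals for $n$ frames, together with a decoder. Alice's arrivals depend on a uniform message in $\{1,\dots,M\}$ and on her past acknowledgments. Bob's arrivals and his decision depend on his acknowledgments.

A random seed shared by the users does not help, since it can be fixed to its best value.

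**Definition 2.** The capacity $C_{AB}$, in bits per frame, is the supremum of the rates $R$ for which there are $(n,\lceil2^{nR}\rceil)$-codes whose probability of correct decoding does not tend to zero. We define $C_{BA}$ symmetrically and put $C=\max(C_{AB},C_{BA})$.

An upper bound on $C_{AB}$ is thus a strong converse. The usual vanishing-error definition is unsuitable for arbitrary schedulers. A scheduler that tosses one coin and gives the winner permanent priority would have capacity zero in both directions, although it leaks freely in each with probability $1/2$. For regenerative schedulers, our main theorem holds under either definition.

**Example 1.** Under round robin, let Bob fill to level $N$ and Alice to a level $a\le\lfloor N/2\rfloor$. Exactly $N-a$ of Bob's packets are served. Since an acknowledgment has only $N+1$ possible values,
$$\log(\lfloor N/2\rfloor+1)\le C\le\log(N+1).$$

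To do better, we first describe the freedom that work conservation leaves. Fix a frame, and count its initial backlogs as arrivals in slot 1. Let $f_A(t)$ be the number of packets that a work-conserving server would complete by slot $t$ if it received only Alice's packets. Define $f_B(t)$ likewise, and let $f(t)$ be the number for both users together. Put
$$y^-(t)=f(t)-f_B(t),\qquad y^+(t)=f_A(t).$$
Call slot $t$ *busy* if $f(t)>f(t-1)$. All these quantities can be computed causally.

**Lemma 1.** *Each of $y^-$ and $y^+$ increases by 0 or 1 in a busy slot and is constant in other slots. An integer path $y$ with the same property and with $y(0)=0$ is Alice's cumulative service in a work-conserving schedule if and only if $y^-\le y\le y^+$.*

*Proof.* The backlog of either single-user server is at most that of the joint server. Both are therefore idle when the joint server is idle, which gives the first claim.

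A work-conserving schedule serves $f(t)$ packets in total, of which at most $f_A(t)$ are Alice's and at most $f_B(t)$ are Bob's. This gives $y^-\le y\le y^+$. Conversely, these inequalities say that $y\le f_A$ and $f-y\le f_B$, so no packet is served before it arrives. ∎

Define the *deficits* $u=y^+-y$ of Alice and $v=y-y^-$ of Bob. Each is the amount of service that the user has lost because of the other. Their sum $\ell=y^+-y^-$ is determined by the arrivals. The scheduler controls only how it is divided.

**The urn scheduler.** Fix $\theta\in(0,1)$. Start every frame with $u=v=0$. In each busy slot, act as follows, where $u,v,\ell$ are the values before the slot.

| Endpoints that increase | User served |
|---|---|
| Both | Alice |
| Neither | Bob |
| Only $y^+$ | Alice with probability $\frac{v+1-\theta}{\ell+1}$, otherwise Bob |
| Only $y^-$ | Alice with probability $\frac u\ell$, otherwise Bob |

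In the last row $\ell\ge1$, because $y^-\le y^+$ always holds. The deficits remain nonnegative, so the scheduler is work-conserving by Lemma 1. The third row adds a ball to a Pólya urn, and the fourth removes a uniformly chosen ball.

Let $\alpha_j$ and $\beta_j$ be the coefficients of $z^j$ in $(1-z)^{\theta-1}$ and $(1-z)^{-\theta}$, respectively.

**Lemma 2.** *For any fixed initial backlogs and arrivals, Bob's deficit after each slot has the law*
$$P_\ell(v)=\alpha_v\beta_{\ell-v},\qquad 0\le v\le\ell .$$

*Proof.* We use induction, with the identities $v\alpha_v=(v-\theta)\alpha_{v-1}$ and $u\beta_u=(u-1+\theta)\beta_{u-1}$. Coefficients with a negative index are zero. The first two rows leave $(u,v)$ unchanged. After the third row, a pair with $u+v=\ell+1$ has probability
$$\frac{(v-\theta)\alpha_{v-1}\beta_u+(u-1+\theta)\alpha_v\beta_{u-1}}{\ell+1}=\alpha_v\beta_u .$$
After the fourth row, a pair with $u+v=\ell-1$ has probability
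$$\frac{(v+1)\alpha_{v+1}\beta_u+(u+1)\alpha_v\beta_{u+1}}{\ell}=\alpha_v\beta_u.\qquad∎$$

Bob's acknowledgment is $f_B(N)-v$, and he can compute $f_B(N)$ himself. The next lemma therefore applies with $V=v$.

**Lemma 3.** *Suppose that each frame produces a variable $V\in\{0,\dots,N\}$ with the following properties.*

1. *Given the past and the frame's arrivals, the law of $V$ lies in a finite family $\mathcal P$ and is determined by the initial backlogs and the arrivals.*
2. *These data and $V$ determine both acknowledgments.*
3. *Bob's own backlog, his own arrivals and $V$ determine his acknowledgment.*

*Then every positive function $q$ satisfies*
$$C_{AB}\le\log\sum_{v=0}^Nq(v)+\max_{P\in\mathcal P}\mathbb E_P\log\frac{P(V)}{q(V)}.$$

The proof is in Appendix A.

**Theorem 1.** *For every $N\ge1$, the urn scheduler with $\theta=1/2$ has*
$$C\le\log L_N,\qquad L_N=\sum_{v=0}^N\binom{2v}{v}^2 16^{-v}\le1+\frac{1+\ln N}{\pi}.$$

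*Proof.* Here $\alpha_v=\beta_v=\binom{2v}{v}4^{-v}$, so $u$ and $v$ have the same law. Take $q(v)=\alpha_v^2$. For every $\ell$,
$$\mathbb E\log\frac{P_\ell(v)}{q(v)}=\mathbb E\log\frac{\alpha_u}{\alpha_v}=0.\tag{1}$$
Apply Lemma 3 in both directions, and use $\alpha_v^2\le1/(\pi v)$ for $v\ge1$. ∎

The numbers $L_N$ are Landau's constants, and $P_\ell$ is here the discrete arcsine law. For $N=1024$, the urn scheduler leaks less than 1.82 bits per frame, while round robin leaks more than 9.

Our main result is that no scheduler does asymptotically better. Put
$$\Lambda=\ln\frac N{w+1},\qquad c_\theta=\frac{\sin\pi\theta}{\pi},\qquad \tau_\theta=\pi\cot(\pi\theta)\log e .$$

**Theorem 2.** *Fix $\theta\in(0,1)$ and let $N/(w+1)\to\infty$. With the infimum taken over all two-user schedulers with idling allowance $w$,*
$$\inf\,[\theta C_{AB}+(1-\theta)C_{BA}]=\log(c_\theta\Lambda)+o(1).\tag{2}$$
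*The urn scheduler, padded with dummy packets if $w>0$, has*
$$\begin{aligned}C_{AB}&=\log(c_\theta\Lambda)+(1-\theta)\tau_\theta+o(1),\\ C_{BA}&=\log(c_\theta\Lambda)-\theta\tau_\theta+o(1).\end{aligned}\tag{3}$$
*In particular,*
$$\inf C=\log\Big(\frac1\pi\ln\frac N{w+1}\Big)+o(1).$$
*The same statements hold for vanishing-error capacities if the infima are restricted to regenerative schedulers.*

The proof is in Appendix B. For the lower bound, the users overload each frame by an amount whose logarithm is nearly uniform. Their traffic has the same law in both directions of communication, so the scheduler cannot tell who is sending. Every way of dividing the overload then helps one of the two decoders.

Theorem 2 also shows how little is gained by a small amount of idling. If a fraction $\varepsilon\ge1/N$ of each frame may be wasted, the least capacity is still $\log\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.

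## IV. Deterministic Schedulers

Deterministic schedulers are vulnerable to a stronger attack. Suppose that Bob sends a packet in each of the last $s$ slots of a frame, and that the system is empty when he starts. The total backlog at the end is then the number of Alice's packets in those $s$ slots. The following lemma supplies a traffic pattern whose counts cannot all be divided into two predictable parts.

**Lemma 4.** *For each $T\ge2$ there is a number $B_T=O(\log^3T)$ with the following property. Let $\phi_1,\dots,\phi_T$ be nonnegative functions on $\mathbb Z$, each with sum at most 1. Then some $x\in\{0,1\}^T$, with partial sums $X_s=x_1+\dots+x_s$, satisfies*
$$\sum_{s=1}^T\phi_s(X_s-u)\le B_T\qquad\text{for all }u\in\{0,\dots,T\}.$$

**Theorem 3.** *For $N\ge4$, every deterministic work-conserving two-user scheduler, with arbitrary memory, satisfies*
$$C_{AB}+C_{BA}\ge\log N-3\log\log N-O(1),$$
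*where the constant is absolute. Alternating strict priority between frames gives $C\le\frac12\log(N+1)$. Hence the infimum of $C$ over deterministic work-conserving schedulers is $(\frac12+o(1))\log N$.*

Both statements are proved in Appendix C. The codes used there have zero error.

## V. Fairness and Additional Users

### A. Fair Schedulers

The urn scheduler can give most of a frame to one user. For an integer $\Delta\ge0$, call a work-conserving scheduler *$\Delta$-fair* if each user's service in each frame is within $\Delta$ packets of its round robin service. The comparison uses the same initial backlogs and arrivals, with a new round starting at the beginning of the frame.

**Theorem 4.** *For two users, uniformly in $N\ge2$ and $0\le\Delta\le N$, the infimum of $C$ over $\Delta$-fair schedulers is*
$$\log\Big(\ln N+\frac N{\Delta+1}\Big)+O(1).$$
*If $\Delta\ln N/N\to\infty$, it is $\log\frac{\ln N}\pi+o(1)$.*

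The proof is in Appendix D. With $\Delta=\lfloor N/\sqrt{\ln N}\rfloor$, an asymptotically optimal scheduler differs from round robin in its shares by a vanishing fraction of each frame.

### B. More Than Two Users

With $K$ users, let $C_i$ be the capacity to user $i$ when all the others cooperate as senders. The receiver sees only its own acknowledgments.

**Theorem 5.** *For $K\ge2$, with the infimum taken over work-conserving schedulers,*
$$\log\frac{\ln N}\pi-o(1)\le\inf\max_iC_i\le\log\big(1+4K^2(1+\ln N)\big),$$
*where $o(1)$ refers to $N\to\infty$.*

The proof is in Appendix E.

The upper bounds in this paper remain valid if users may send bursts of any size. If bursts are allowed only at the start of a frame, a frame becomes one time step of a pool of $N$ parallel servers. Theorems 1, 2, 4 and 5 hold for that model with the same proofs, each user filling to its level at once. Theorem 3 uses arrivals inside a frame and is not claimed for pools.

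## VI. Conclusion

When service is acknowledged every $N$ slots, the least capacity of a two-user work-conserving CQC is $\log\frac{\ln N}\pi+o(1)$ bits per frame. It can be attained with nearly round robin shares, but no deterministic policy comes close to it. We have not determined the exact minimum for a fixed $N$, including $N=1$. We also leave open the additive constant for more than two users, and the case of several receivers who pool their observations.

## Appendix A: Proof of Lemma 3

Let $Q=q/\sum q$, and let $D$ be the claimed bound. Fix a code. By properties 1 and 2, the message $j$ and $V_1,\dots,V_{i-1}$ determine the law $P_i\in\mathcal P$ of $V_i$. Hence
$$\mathcal L=\log\frac{\Pr(V^n\mid j)}{Q^n(V^n)}=\sum_{i=1}^n\log\frac{P_i(V_i)}{Q(V_i)} .$$
The summands are bounded and have conditional means at most $D$. For $\delta>0$, Chebyshev's inequality for the centered martingale gives $\Pr(\mathcal L>n(D+\delta))=O(1/n)$, uniformly over codes and messages.

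By property 3, Bob's decision is a function of $V^n$. His decoding sets are disjoint, so their $Q^n$-probabilities sum to at most 1. The probability of correct decoding is therefore at most
$$O(1/n)+2^{n(D+\delta)}/M.$$
This tends to zero at every rate above $D+\delta$. ∎

## Appendix B: Proof of Theorem 2

We first bound the capacities of the urn scheduler from above, and then construct codes for an arbitrary scheduler. Constants may depend on $\theta$. Write $d=w+1$.

**Converse.** Append one dummy packet to each queue in each of the last $w$ slots of the frame, and run the urn scheduler on the padded traffic. Serving a dummy means idling, which happens at most $w$ times. Unserved dummies are discarded at the end of the frame.

Both single-user servers are busy in the last $w$ slots, so $\ell$ increases in each of them. At the end of the frame, therefore, $w\le\ell\le N$. Since the queues are first-in-first-out, the number of Bob's real packets served is determined by his own traffic and his deficit. Lemma 3 applies with $\mathcal P=\{P_\ell:w\le\ell\le N\}$.

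By Stirling's formula,
$$\alpha_v(v+1)^\theta\to\frac1{\Gamma(1-\theta)},\qquad\beta_u(u+1)^{1-\theta}\to\frac1{\Gamma(\theta)}.\tag{4}$$
Both sequences are bounded above and away from zero, and the product of their limits is $c_\theta$. It follows that, for all $\ell$ and all $x>0$,
$$P_\ell\Big(\frac{v+1}{\ell+1}\le x\Big)=O(x^{1-\theta}),\qquad P_\ell\Big(\frac{u+1}{\ell+1}\le x\Big)=O(x^\theta).\tag{5}$$
Indeed, for $x\le1/2$ the first event implies $u+1\ge(\ell+1)/2$, and summing $(v+1)^{-\theta}$ gives the bound. The second bound is symmetric.

As $\ell\to\infty$, the Pólya urn proportion $v/\ell$ converges in law to $\xi\sim\mathrm{Beta}(1-\theta,\theta)$. By (5), $\log\frac{v+1}{u+1}$ is uniformly integrable. The reflection formula for the digamma function gives $\mathbb E\log\frac\xi{1-\xi}=\tau_\theta$. Using (4), we obtain
$$D_\ell:=\mathbb E\log[(v+1)P_\ell(v)]\longrightarrow D_\infty:=\log c_\theta+(1-\theta)\tau_\theta .$$
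For later use, this and (5) also give
$$H(P_\ell)=\mathbb E\log(v+1)-D_\ell\ge\log(\ell+1)-O(1).\tag{6}$$

Fix $\epsilon>0$. Choose $\ell_0$ so that $D_\ell\le D_\infty+\epsilon$ for $\ell>\ell_0$. By (5), we can choose $\eta\in(0,1)$ so that
$$\mathbb E\log\max\Big(1,\frac{\eta(\ell+1)}{v+1}\Big)\le\epsilon\qquad\text{for all }\ell .$$
Take
$$q(v)=\frac1{\max(v+1,\eta d)}+2^{-D_\infty}\mathbf 1\{v\le\ell_0\}.$$
If $\ell\le\ell_0$, the second term gives $\mathbb E\log(P_\ell/q)\le D_\infty$. If $\ell>\ell_0$, the first term and $d\le\ell+1$ give $\mathbb E\log(P_\ell/q)\le D_\infty+2\epsilon$. Comparison with an integral gives $\sum_{v=0}^N q(v)\le\Lambda+O_\epsilon(1)$.

Since $\epsilon$ is arbitrary, Lemma 3 proves the first line of (3) as an upper bound. Exchanging the users replaces $\theta$ by $1-\theta$ and $\tau_\theta$ by $-\tau_\theta$. This proves the second line as an upper bound.

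**Achievability.** Fix any scheduler with idling allowance $w$.

*Step 1: the traffic.* Put $m=\lfloor N/3\rfloor$ and $G=\lfloor N/\Lambda\rfloor$. For large $\Lambda$ we have $G+w\le m$. Define
$$p(g)=\frac1{Z(g+3d)}\quad(0\le g\le G),\qquad Z=\sum_{g=0}^G\frac1{g+3d}\ge\Lambda-\ln(3\Lambda).$$
Draw $a$ uniformly from $\{m,\dots,2m-1\}$, draw $g\sim p$ independently, and set $b=N-a+g$. Both $a$ and $b$ lie in $[m,N]$.

In each frame, the users fill to an independent copy of $(a,b)$. A packet is present in every slot, so the final backlogs $u$ of Alice and $v$ of Bob satisfy
$$u,v\ge0,\qquad g\le u+v\le g+w.\tag{7}$$
Both backlogs are at most $m$, so filling is again possible in the next frame.

Let $\nu$ be the law of $b$. The conditional law of $g$ given $a$ is $p$. Its conditional law given $b$ is $p(g\mid b)=p(g)/(m\nu(b))$ on its support. Since $b$ takes at most $m+G$ values,
$$\mathbb E\log(m\nu(b))=\log m-H(b)\ge-\log(1+G/m).\tag{8}$$

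*Step 2: an inequality for every outcome.* For $\gamma\in\{\theta,1-\theta\}$, integers $r\ge1$, and $s>0$, put
$$h_\gamma(r,s)=\frac{c_\theta}{r+s}\Big(\frac sr\Big)^\gamma .$$
Put $h_\gamma(r,s)=0$ for $r\le0$. The displayed expression decreases in $r$, so
$$\sum_{r\ge1}h_\gamma(r,s)\le c_\theta\int_0^\infty\frac{x^{-\gamma}}{1+x}\,dx=1 .$$
Consequently, each of the kernels
$$k_B(g\mid v)=h_{1-\theta}(g-v+d,\,v+d),\qquad k_A(g\mid u)=h_\theta(g-u+d,\,u+d)$$
has sum at most 1 over $g$.

By (7), $1\le g-v+d\le u+d$ and $1\le g-u+d\le v+d$. Therefore
$$k_B\ge\frac{c_\theta}{u+v+2d}\Big(\frac{v+d}{u+d}\Big)^{1-\theta},\qquad k_A\ge\frac{c_\theta}{u+v+2d}\Big(\frac{u+d}{v+d}\Big)^{\theta}.$$
In the weighted geometric mean, the scheduler's division of the backlog cancels:
$$k_B(g\mid v)^\theta\,k_A(g\mid u)^{1-\theta}\ge\frac{c_\theta}{g+3d}=c_\theta Z\,p(g).\tag{9}$$

Over $n$ frames, define the scores
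$$S_B=\sum_{i=1}^n\log\frac{k_B(g_i\mid v_i)}{p(g_i\mid b_i)},\qquad S_A=\sum_{i=1}^n\log\frac{k_A(g_i\mid u_i)}{p(g_i)} .$$
By (9), every outcome satisfies
$$\theta S_B+(1-\theta)S_A\ge n\log(c_\theta Z)+\theta\sum_{i=1}^n\log(m\nu(b_i)).\tag{10}$$
The right side is a sum of i.i.d. terms. By (8), their mean is at least
$$R_0:=\log(c_\theta Z)-\log(1+G/m)\ge\log(c_\theta\Lambda)-O\Big(\frac{\ln\Lambda}\Lambda\Big).$$

*Step 3: the codes.* Choose $R_1,R_2\ge0$ and $\delta>0$ with $\theta R_1+(1-\theta)R_2+\delta<R_0$.

For a code from Alice to Bob, draw Bob's levels $b^n$ i.i.d. from $\nu$. Given $b^n$, draw $\lceil2^{nR_1}\rceil$ codewords $a^n$ independently from the conditional law. Bob computes $S_B$ for each codeword, using $g_i=a_i+b_i-N$. He outputs the unique codeword with score at least $n(R_1+\delta)$, if there is one.

Given $b^n$, an unsent codeword is independent of $v^n$. Its score satisfies $\mathbb E\,2^{S_B}\le1$, because $k_B$ has sum at most 1. By Markov's inequality and a union bound, the probability that any unsent codeword reaches the threshold is at most $2^{1-n\delta}$.

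Construct a code of rate $R_2$ from Bob to Alice in the same way, drawing $a^n$ first and using $S_A$.

In both random codes, the levels actually played are i.i.d. with the law of Step 1. The scheduler is fixed, so $(a^n,b^n,u^n,v^n)$ has the same law in both experiments. By (10) and the law of large numbers, with probability tending to 1,
$$S_B\ge n(R_1+\delta)\quad\text{or}\quad S_A\ge n(R_2+\delta).$$
The two probabilities of correct decoding thus sum to at least $1-o(1)$. Hence $R_1\le C_{AB}$ or $R_2\le C_{BA}$.

If $\theta C_{AB}+(1-\theta)C_{BA}<R_0$, we could choose both $R_1>C_{AB}$ and $R_2>C_{BA}$, a contradiction. This proves the lower bound in (2). Together with the converse, it gives (2) and forces equality in (3). Taking $\theta=1/2$ gives the formula for $\inf C$.

*Step 4: regenerative schedulers.* Follow each block of $n$ frames by a silent frame. This empties both queues, since the total backlog is at most $m\le N-w$. For fixed $b^n$, successive blocks form a discrete memoryless channel from $a^n$ to $v^n$.

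Because $k_B$ has sum at most 1, we have $I(a^n;v^n\mid b^n)\ge\mathbb ES_B$. Choosing the best $b^n$ and applying the channel coding theorem [15], we find that the vanishing-error capacity from Alice to Bob is at least $\mathbb ES_B/(n+1)$. The reverse capacity is at least $\mathbb ES_A/(n+1)$. Taking expectations in (10) and letting $n\to\infty$ gives the weighted lower bound $R_0$ again. The urn scheduler is regenerative, so the converse carries over. ∎

## Appendix C: Proofs of Lemma 4 and Theorem 3

**Proof of Lemma 4.** Let $J=\lceil\log T\rceil$. We construct a random infinite binary sequence and keep its first $T$ entries.

For $1\le j\le J$, let *lane $j$* consist of the positions congruent to $j$ modulo $J$. Divide the positive integers into consecutive *$j$-blocks* of length $2^jJ$. For each $j$-block, independently draw a count uniformly from $\{1,\dots,2^j\}$. Put ones in that many initial lane-$j$ positions of the block, and zeros in its other lane-$j$ positions.

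Let $\mathcal F_s$ be generated by the counts of all blocks that contain a position at most $s$. Then $X_s$ is $\mathcal F_s$-measurable.

For $4J\le k\le T$, choose $j$ with $2^{j+1}J\le k<2^{j+2}J$. Then $1\le j\le J$, and the interval $(s,s+k]$ contains a whole $j$-block. Its count enters $X_{s+k}$ additively and is independent of $\mathcal F_s$ and of all other counts. Hence
$$\max_z\Pr(X_{s+k}=z\mid\mathcal F_s)\le2^{-j}\le4J/k .$$
The bound $4J/k$ is trivial for $1\le k<4J$.

Fix $u$, and put $Y_s=\phi_s(X_s-u)\le1$ and $Y=\sum_{s=1}^TY_s$. We obtain
$$\mathbb E\Big[\sum_{t=s}^TY_t\,\Big|\,\mathcal F_s\Big]\le\kappa:=1+4J(1+\ln T).$$
For every integer $r\ge1$,
$$Y^r\le r!\sum_{s_1\le\dots\le s_r}Y_{s_1}\cdots Y_{s_r}.$$
Conditioning successively, starting with the last index, gives $\mathbb EY^r\le r!\,\kappa^r$. Thus $\mathbb Ee^{Y/(2\kappa)}\le2$.

Now sum this inequality over $u=0,\dots,T$. Some realization satisfies $Y\le B_T:=2\kappa\ln(2T+2)$ for all these $u$ at once. ∎

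**Proof of Theorem 3.** Let $T=\lfloor N/2\rfloor$. Restrict the users to the last $T$ slots of each frame, numbered backwards from the end. Alice chooses a pattern $x\in\{0,1\}^T$. Bob chooses $s\in\{1,\dots,T\}$ and sends in each of the last $s$ slots.

A total backlog of at most $T$ drains during the first $N-T$ slots. Until Bob starts, each new packet of Alice is served immediately. Afterwards, each new packet of Alice adds one to the total backlog. The final backlogs therefore satisfy $u+v=X_s\le T$.

Let $h$ be any history of such choices. Since the scheduler is deterministic, $(h,x,s)$ determines $u$ and $v$. Let $F_n(h)$ be the largest number of messages that Alice can send without error in $n$ further frames of this form, when both users know $h$. Define $F'_n(h)$ for the reverse direction. We prove by induction that
$$F_n(h)F'_n(h)\ge(T/B_T)^n\quad\text{for all }h.\tag{11}$$
The case $n=0$ is trivial. For $n\ge1$, taking an empty maximum to be zero, put
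$$\phi_s(v)=\frac{\max\{F_{n-1}(h,x,s):x\text{ with }v(h,x,s)=v\}}{F_n(h)},$$
$$\psi_x(u)=\frac{\max\{F'_{n-1}(h,x,s):s\text{ with }u(h,x,s)=u\}}{F'_n(h)} .$$

Suppose that Bob plays $s$ and Alice uses one maximizing pattern for each possible $v$. Bob's acknowledgment identifies her pattern, so both users know the new history and can continue with an optimal code. This shows that $\sum_v\phi_s(v)\le1$. Likewise $\sum_u\psi_x(u)\le1$.

Choose $x$ by Lemma 4. For each $s$, the resulting backlogs satisfy
$$\psi_x(u)\,\phi_s(X_s-u)\ge\frac{(T/B_T)^{n-1}}{F_n(h)F'_n(h)}$$
by the induction hypothesis. Summing over $s$ gives
$$\frac{T\,(T/B_T)^{n-1}}{F_n(h)F'_n(h)}\le\sum_{u=0}^T\psi_x(u)\sum_{s=1}^T\phi_s(X_s-u)\le B_T,$$
which is (11).

For the empty history, $C_{AB}\ge\limsup_n\frac1n\log F_n$ and $C_{BA}\ge\limsup_n\frac1n\log F'_n$. Their sum is therefore at least $\log(T/B_T)$, as claimed.

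Finally, in a frame in which a user has strict priority, its acknowledgment is determined by its own backlog and arrivals. Under alternating priority, a receiver thus has at most $(N+1)^{\lceil n/2\rceil}$ possible observations in $n$ frames. This gives the upper bound. ∎

## Appendix D: Proof of Theorem 4

**Converse.** Let $r(t)$ be Alice's cumulative service under the comparison round robin schedule. Put
$$\tilde y^-=\max(y^-,r-\Delta),\qquad\tilde y^+=\min(y^+,r+\Delta).$$
By Lemma 1, $\tilde y^-\le r\le\tilde y^+$. Both new endpoints start at zero, increase by 0 or 1 in busy slots, and are otherwise constant. Run the urn scheduler with $\theta=1/2$ between these endpoints. It is $\Delta$-fair, and the proof of Lemma 2 is unchanged.

Bob's actual deficit at the end of the frame is $V=\sigma+v$. Here $\sigma=\tilde y^--y^-$, and $v\sim P_\ell$ with $\ell=\tilde y^+-\tilde y^-$. Apply Lemma 3 with
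$$q(j)=\alpha_j^2+\frac{\kappa_0}{\Delta+1},$$
where $\kappa_0$ is a sufficiently large absolute constant.

If $\sigma=0$, the expectation in Lemma 3 is at most zero by (1). If $\sigma>0$, then $\tilde y^-=r-\Delta$, so $\ell\ge\Delta$. By (6), the expectation is then at most
$$-H(P_\ell)+\log\frac{\Delta+1}{\kappa_0}\le0 .$$
The reverse direction is symmetric. Hence
$$C\le\log\Big(L_N+\kappa_0\frac{N+1}{\Delta+1}\Big),$$
which gives both upper bounds.

**Achievability.** Fix a $\Delta$-fair scheduler. Let Bob fill to level $N$, and let Alice fill to one of the levels $a=j(\Delta+1)-1\le\lfloor N/2\rfloor$ with $j\ge1$.

Round robin would serve all $a$ of her packets, so her actual service lies in $[a-\Delta,a]$. These intervals are disjoint. The server is busy throughout the frame, so Bob's acknowledgment identifies $j$. Alice's remaining backlog is at most $\Delta$, and every level is again available in the next frame.

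It follows that $C\ge\log\frac N{\Delta+1}-O(1)$. This bound is trivial if no such level exists. Theorem 2 also gives $C\ge\log\frac{\ln N}\pi-o(1)$. Taking the larger of the two bounds completes the proof. ∎

## Appendix E: Proof of Theorem 5

For the lower bound, keep all but two users silent and apply Theorem 2.

For the upper bound, fix $K$ strict priority orders, with user $j$ first in order $j$. In each frame, simulate all of them from the actual initial backlogs, and let $y^{(j)}(t)$ be their cumulative service vectors. At the start of the frame, draw $\lambda$ uniformly from the probability simplex, and put
$$\bar y(t)=\sum_j\lambda_jy^{(j)}(t).$$
Each coordinate of $\bar y$ is nondecreasing and is at most that user's cumulative arrivals. The coordinates sum to the total work-conserving service $f(t)$.

Let $y$ be the actual service vector. In a busy slot $t$, serve any user $i$ with $y_i(t-1)<\bar y_i(t)$. Such a user exists, because the differences $\bar y_i(t)-y_i(t-1)$ sum to 1, and it has a waiting packet. This defines a work-conserving scheduler with $y_i<\bar y_i+1$ for all $i$. Since $y$ and $\bar y$ have equal sums, $|y_i-\bar y_i|<K$.

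Fix a receiver $i$, and let $f_i$ be its single-user service. Its deficit $V=f_i(N)-y_i(N)\in\{0,\dots,N\}$ is within $K$ of
$$\bar V=\sum_{j\ne i}\lambda_j\big(f_i(N)-y_i^{(j)}(N)\big).$$
We can write $\bar V=(1-\lambda_i)Y$, where $Y\ge0$ is independent of $\lambda_i$. The factor $1-\lambda_i$ has density $(K-1)x^{K-2}\le K$ on $[0,1]$. Hence $\bar V$ has density at most $K/z$ at each $z>0$.

For $v\ge2K$, this gives $\Pr(V=v)\le2K^2/(v-K)\le4K^2/v$. Therefore, given any past and any arrivals,
$$\Pr(V=v)\le q(v),\qquad q(0)=1,\quad q(v)=4K^2/v\ \ (v\ge1).$$
For every message, a sequence $v^n$ thus has probability at most $\prod_tq(v_t)$. The receiver's decision is a function of $V^n$, so its probability of correct decoding is at most $\big(\sum_{v=0}^Nq(v)\big)^n/M$. Since $\sum_{v=0}^Nq(v)\le1+4K^2(1+\ln N)$, the bound follows. ∎
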